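# Dual quadrature rules and the accuracy of data-driven balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadrature-based balanced truncation estimates the Hankel singular values of a stable, finite-dimensional linear system from frequency response samples. The error bound of Gosea, Gugercin and Beattie assumes that each quadrature error lies below the smallest eigenvalue of the corresponding Gramian. We remove this assumption for all rules with positive weights, measuring the errors in balanced coordinates. We then pair each rule with a dual rule. For a dual pair with any number of nodes, no tail sum of the computed singular values exceeds the true one, and the first-order errors of the two Gramians cancel.

We also find how many nodes are needed for small *relative* errors. For systems of order at most $k$, with complex coefficients allowed and poles in a fixed compact set $K$, the threshold is asymptotically $S(K)k$ nodes per rule, with $S(K)$ explicit. Dual pairs attain it, and no rules with positive weights do better. For state-space symmetric systems with a fixed number of inputs and poles in a fixed interval, the same threshold holds for the $k$ largest Hankel singular values, whatever the order.

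**Keywords:** Balanced truncation, Hankel singular values, numerical quadrature, Loewner matrices, majorization.

## 1. Introduction

Model reduction replaces a large dynamical system by a small one with nearly the same input-output map. In balanced truncation (BT), this process is governed by the Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$. No model of order $r$ has $\mathcal H_\infty$ error below $\sigma_{r+1}$, and BT has error at most $2\sum_{k>r}\sigma_k$ [2].

Classical BT needs a state-space realization. Gosea, Gugercin and Beattie [1] avoid this by approximating the two Gramians with quadrature rules. Their method, QuadBT, estimates $\sigma_k$ by the singular values $\tilde\sigma_k$ of a weighted Loewner matrix of transfer function samples.

Their error bound [1, Proposition 3.2] has three limitations. It assumes that each Gramian is resolved below its smallest eigenvalue, which for a single input requires at least as many nodes as states. It is an absolute bound, whereas the truncation order is chosen from the small singular values. Finally, it gives no node count that is uniform over a class of systems. Later work has extended the method [19, 20, 23] and analyzed BT with inexact Gramians [18, 22]. To our knowledge, it provides neither relative bounds nor sharp node counts for QuadBT.

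In this paper we prove the following for stable finite-dimensional systems and rules with positive weights.

1. For any two rules, the $\ell^2$ error in the singular values is at most the Frobenius error of the two Gramians in balanced coordinates. No accuracy is assumed, and the bound of [1] follows with a smaller constant (Proposition 3.1).
2. Every rule has a *dual* rule. If the two rules are dual, then $\sum_{k>r}\tilde\sigma_k\le\sum_{k>r}\sigma_k$ for every $r$, however coarse the rules are. Moreover, the error is quadratic in a matrix that enters the Gramian errors linearly (Theorem 3.4, our main result).
3. For systems of order at most $k$, possibly complex, with poles in a compact set $K$, uniform relative accuracy has a sharp threshold at $S(K)k$ nodes per rule as $k\to\infty$. For symmetric systems of arbitrary order, with a fixed number of inputs and poles in $[-\beta,-\alpha]$, the threshold for $\sigma_1,\dots,\sigma_k$ is $\bigl(1+\frac1\pi\log\frac\beta\alpha\bigr)k$ (Theorem 4.3).

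Like the bound in [1], these results concern the singular values. We do not bound the $\mathcal H_\infty$ error of the QuadBT model.

We fix notation and recall the bound of [1] in §2. In §3 we prove the error bounds, give examples and discuss related methods. Node counts and symmetric systems are treated in §4, and §5 concludes. Two appendices after the bibliography contain the proof of Theorem 4.3.

## 2. Balanced Truncation by Quadrature

Let $H(s)=C(sE-A)^{-1}B$ be a minimal realization of order $n$ with $m$ inputs. The matrices may be complex, $E$ is nonsingular, and all poles lie in $\mathbb C_-=\{\operatorname{Re}s<0\}$. The matrices $P=UU^*$ and $Q=LL^*$ solve
$$APE^*+EPA^*+BB^*=0,\qquad A^*QE+E^*QA+C^*C=0 .$$
The Hankel singular values $\sigma_k$ are the singular values of $L^*EU$. All lists of singular values are decreasing and padded with zeros.

A realization is *balanced* if $E=I$ and $P=Q=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. If $\sigma_r>\sigma_{r+1}$, keeping its first $r$ states gives a stable system $H_r$ with Hankel singular values $\sigma_1,\dots,\sigma_r$, and [2]
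$$\|H-H_r\|_{\mathcal H_\infty}\le2\sum_{j>r}\sigma_j. \tag{2.1}$$

A *rule* is a finite set of distinct nodes in $\mathbb R\cup\{\infty\}$ with positive weights. QuadBT uses a rule $(\zeta_j,\rho_j^2)_{j\le N_p}$ for $P$ and a rule $(\omega_k,\phi_k^2)_{k\le N_q}$ for $Q$. Let $\tilde U$ have block columns $\rho_j(i\zeta_jE-A)^{-1}B$, and let $\tilde L^*$ have block rows $\phi_kC(i\omega_kE-A)^{-1}$. At an infinite node the resolvent is replaced by $E^{-1}$. Put
$$\tilde P=\tilde U\tilde U^*,\qquad \tilde Q=\tilde L\tilde L^*,\qquad \tilde{\mathbb L}=\tilde L^*E\tilde U .$$
By [1, Proposition 3.1], $\tilde{\mathbb L}$ depends only on $H$ and the rules. At distinct finite nodes its blocks are
$$\tilde{\mathbb L}_{kj}=-\phi_k\rho_j\frac{H(i\omega_k)-H(i\zeta_j)}{i\omega_k-i\zeta_j}. \tag{2.2}$$
If exactly one of the two nodes is infinite, the block is $\phi_k\rho_j$ times the sample at the other node. We write $\tilde\sigma_k$ for the singular values of $\tilde{\mathbb L}$.

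Proposition 3.2 of [1] states that if, for some $0<\delta<1$,
$$\|P-\tilde P\|_F\le\tfrac{\delta}{1+\delta}\sigma_{\min}(P),\qquad\|Q-\tilde Q\|_F\le\tfrac{\delta}{1+\delta}\sigma_{\min}(Q), \tag{2.3}$$
then
$$\Big(\sum_k(\sigma_k-\tilde\sigma_k)^2\Big)^{1/2}\le2\delta\,\|E\|_2\|L\|_2\|U\|_2. \tag{2.4}$$
It also bounds the distance from $\tilde{\mathbb L}$ to an isometric image of $L^*EU$. That statement is equivalent to (2.4), by aligning singular vectors.

Neither $\sigma_k$ nor $\tilde\sigma_k$ depends on the realization, so from now on $E=I$. We write $s_k(M)$ for singular values, $\lambda_k(M)$ for the decreasing eigenvalues of a Hermitian matrix, $\|M\|_*=\sum_k s_k(M)$, and $\operatorname{Re}M=(M+M^*)/2$. Thus $\tilde\sigma_k=s_k(\tilde Q^{1/2}\tilde P^{1/2})$.

We use the following known facts, in which $Y,Z\succeq0$.

- **(F1)** Mirsky [5]. The $\ell^1$, $\ell^2$ and $\ell^\infty$ distances between the singular values of $M$ and $M'$ are at most $\|M-M'\|_*$, $\|M-M'\|_F$ and $\|M-M'\|_2$, respectively.
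- **(F2)** By the min-max principle, $s_k(Z^{1/2}MY^{1/2})$ is nondecreasing in $Y$ and in $Z$.
- **(F3)** Bhatia and Kittaneh [6]. $2s_k(Z^{1/2}Y^{1/2})\le\lambda_k(Y+Z)$.
- **(F4)** Powers and Størmer [17]. $\|Y^{1/2}-Z^{1/2}\|_F^2\le\|Y-Z\|_*$.
- **(F5)** von Neumann [15]. If $\operatorname{Re}M\preceq0$ and $h$ is rational and bounded on $\mathbb C_-$, then $\|h(M)\|_2\le\sup_{\mathbb C_-}|h|$.

## 3. Error Bounds Without an Accuracy Hypothesis

### 3.1 Arbitrary pairs of rules

Hypothesis (2.3) is used in [1] to control perturbed Cholesky factors. The singular values can be compared without comparing factors.

**Proposition 3.1.** *For any two rules, in a balanced realization,*
$$\sum_k(\sigma_k-\tilde\sigma_k)^2\le\|\tilde P-\Sigma\|_F^2+\|\tilde Q-\Sigma\|_F^2 .$$
*The constant $1$ on the right is best possible.*

*Proof.* Put $M=(\tilde P+\tilde Q)/2$ and $D=(\tilde P-\tilde Q)/2$. By (F3), $0\le\tilde\sigma_k\le\lambda_k(M)$. Hence
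$$\sum_k(\lambda_k(M)-\tilde\sigma_k)^2\le\sum_k(\lambda_k(M)^2-\tilde\sigma_k^2)=\operatorname{tr}M^2-\operatorname{tr}\tilde P\tilde Q=\|D\|_F^2 .$$
By (F1), the $\ell^2$ distance from $(\sigma_k)$ to $(\tilde\sigma_k)$ is therefore at most $\|M-\Sigma\|_F+\|D\|_F$. Its square is at most
$$2\|M-\Sigma\|_F^2+2\|D\|_F^2=\|\tilde P-\Sigma\|_F^2+\|\tilde Q-\Sigma\|_F^2 .$$
For sharpness, take $n=1$ and scale the weights so that $\tilde Q=\Sigma$ and $\tilde P\to0$. ∎

The number $\|P^{-1/2}(\tilde P-P)P^{-1/2}\|_F$ does not depend on the realization, and the same is true for $Q$. So (2.3), in any realization, makes both balanced errors at most $\sigma_1\delta/(1+\delta)$. Proposition 3.1 then replaces the right side of (2.4) by $\sqrt2\,\sigma_1\delta/(1+\delta)$. This is smaller, since $\sigma_1\le\|E\|_2\|L\|_2\|U\|_2$.

### 3.2 Dual rules

To go further we choose the two rules together. Given the first rule and a constant $c\in\mathbb R$, define its *generating function*
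$$f(s)=ic+2\sum_{\zeta_j\ne\infty}\frac{\rho_j^2}{i\zeta_j-s}-2\rho_\infty^2s, \tag{3.1}$$
where $\rho_\infty=0$ if $\infty$ is not a node. The function $f$ has degree $N=N_p$. It has positive real part on $\mathbb C_-$ and imaginary values on the imaginary axis. Hence $\Theta=(f-1)/(f+1)$ is a Blaschke product,
$$\Theta(s)=\gamma\prod_{l=1}^N\frac{s-\mu_l}{s+\bar\mu_l},\qquad|\gamma|=1,\quad\mu_l\in\mathbb C_-. \tag{3.2}$$

Conversely, take any product (3.2). Its argument is strictly monotone along the extended imaginary axis. The equations $\Theta(i\zeta)=1$ and $\Theta(i\omega)=-1$ therefore have $N$ simple solutions each, and these interlace. Partial fractions show that both
$$f=\frac{1+\Theta}{1-\Theta}\qquad\text{and}\qquad g=\frac1f=\frac{1-\Theta}{1+\Theta}$$
have the form (3.1). The weight at a finite node $x$ is $1/|\Theta'(ix)|$, and the weight at an infinite node is $1/\sum_l2|\operatorname{Re}\mu_l|$.

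We call the rules generated by $f$ and $g$ the *dual pair* of $\Theta$, and we use them for $P$ and $Q$, respectively. Every rule belongs to a dual pair. If the rule is symmetric about $0$ and $c=0$, then $\Theta$ is real on the real axis and the dual rule is symmetric too.

**Proposition 3.2.** *For a dual pair, put $F=f(A)$, $X=\Theta(A)$, $\hat P=P-XPX^*$ and $\hat Q=Q-X^*QX$. Then*
$$\begin{aligned}\tilde P&=\operatorname{Re}(FP)=(I-X)^{-1}\hat P(I-X)^{-*},\\ \tilde Q&=\operatorname{Re}(QF^{-1})=(I+X)^{-*}\hat Q(I+X)^{-1}.\end{aligned} \tag{3.3}$$
*Consequently $\hat P,\hat Q\succeq0$, $\operatorname{rank}\hat P\le mN$, and*
$$\tilde\sigma_k=s_k\big(\hat Q^{1/2}(I-X^2)^{-1}\hat P^{1/2}\big). \tag{3.4}$$

*Proof.* The Lyapunov equation reads $BB^*=2\operatorname{Re}(-AP)$. For $R=(i\zeta I-A)^{-1}$ it gives $RBB^*R^*=2\operatorname{Re}(RP)$. Summing over the nodes yields $\tilde P=\operatorname{Re}(FP)$. In the same way $\tilde Q=\operatorname{Re}(Qg(A))$, and $g(A)=F^{-1}$.

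The spectral radius of $X$ is below $1$, and $F=(I-X)^{-1}(I+X)$. Therefore
$$(I-X)\operatorname{Re}(FP)(I-X)^*=\operatorname{Re}\big((I+X)P(I-X)^*\big)=\hat P .$$
The identity for $\tilde Q$ is analogous. Finally, $(I-X)^{-1}\hat P^{1/2}$ and $(I+X)^{-*}\hat Q^{1/2}$ are square-root factors of $\tilde P$ and $\tilde Q$, which gives (3.4). ∎

By (3.3), $\tilde P-P=XP+PX^*+O(\|X\|_2^2)$, so the Gramian errors are of first order in $X$. Formula (3.4) has no first-order term.

Duality also makes the passage from samples to $\tilde{\mathbb L}$ contractive. Define
$$\mathcal C_{kj}=\frac{2\phi_k\rho_j}{i\omega_k-i\zeta_j},$$
with $\mathcal C_{kj}=-2\phi_k\rho_j$ if $\zeta_j=\infty$ and $\mathcal C_{kj}=2\phi_k\rho_j$ if $\omega_k=\infty$. For any matrix-valued function $G$ on the sampling points, let $\tilde{\mathbb L}[G]$ have blocks $\frac12\mathcal C_{kj}(G(i\zeta_j)-G(i\omega_k))$. Since $H(\infty)=0$, we have $\tilde{\mathbb L}[H]=\tilde{\mathbb L}$.

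**Proposition 3.3.** *For a dual pair, $\mathcal C$ is unitary, and $\|\tilde{\mathbb L}[G]\|_2$ is at most the maximum of $\|G\|_2$ over the $2N$ sampling points. In particular, errors of norm at most $\eta$ in the samples change each $\tilde\sigma_k$ by at most $\eta$.*

*Proof.* The points $i\omega_k$ are the zeros of $f$. For finite $\omega_k\neq\omega_l$, formula (3.1) gives
$$(\mathcal C\mathcal C^*)_{kl}=-2\phi_k\phi_l\frac{f(i\omega_k)-f(i\omega_l)}{i\omega_k-i\omega_l}=0 .$$
Likewise $(\mathcal C\mathcal C^*)_{kk}=-2\phi_k^2f'(i\omega_k)=1$, because $1/f$ has residue $-2\phi_k^2$ at $i\omega_k$.

If $\omega_l=\infty$, then $f(\infty)=0$, so $c=\rho_\infty=0$. In this case $(\mathcal C\mathcal C^*)_{kl}=-2\phi_k\phi_lf(i\omega_k)=0$ for $k\ne l$, and $(\mathcal C\mathcal C^*)_{ll}=4\phi_l^2\sum_j\rho_j^2=\lim_{s\to\infty}f(s)g(s)=1$.

The norm bound now follows from
$$2\tilde{\mathbb L}[G]=(\mathcal C\otimes I)\operatorname{diag}(G(i\zeta_j))-\operatorname{diag}(G(i\omega_k))(\mathcal C\otimes I).$$
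The last assertion follows from linearity and (F1). ∎

### 3.3 The main result

For a finite multiset $\Lambda\subset\mathbb C_-$, define
$$\varepsilon(\Lambda)=\inf\Big\{\sup_{\mathbb C_-}|h|:\ h\text{ is rational and interpolates }\Theta\text{ on }\Lambda\text{, with multiplicities}\Big\}.$$
This number lies in $[0,1]$, and we bound it in §4. If $\Lambda$ lists the eigenvalues of $A$, then $h(A)=X$ for every such $h$. Applying (F5) to $P^{-1/2}AP^{1/2}$ and $Q^{1/2}AQ^{-1/2}$ gives
$$XPX^*\preceq\varepsilon(\Lambda)^2P,\qquad X^*QX\preceq\varepsilon(\Lambda)^2Q. \tag{3.5}$$

**Theorem 3.4.** *Let $H$ be any stable system of order $n$, and let the rules form a dual pair with any number of nodes.*

*(a) For every $r\ge0$,*
$$\sum_{k>r}\tilde\sigma_k\le\sum_{k>r}\sigma_k .$$
*Moreover, $\tilde\sigma_{r+1}\le\|H-G\|_{\mathcal H_\infty}$ for every stable system $G$ of order at most $r$.*

*(b) With $X=\Theta(A)$ evaluated in a balanced realization,*
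$$\sum_k|\tilde\sigma_k-\sigma_k|\le\tfrac32\big(\operatorname{tr}X\Sigma X^*+\operatorname{tr}X^*\Sigma X\big)\le3\|X\|_2^2\sum_k\sigma_k .$$

*(c) Let $1\le r\le n$ and $\sigma_r>\sigma_{r+1}$. Let $\Lambda$ list the $r$ poles of $H_r$, and suppose $\varepsilon=\varepsilon(\Lambda)<1$. Then, for $k\le r$,*
$$\frac{1-\varepsilon^2}{1+\varepsilon^2}\,\sigma_k-2\sum_{j>r}\sigma_j\ \le\ \tilde\sigma_k\ \le\ \frac{\sigma_k}{1-\varepsilon^2}+2\sum_{j>r}\sigma_j .$$

For $r=n$, part (c) is a purely relative bound for all Hankel singular values, and its factors depend on the system only through its poles. For $r<n$, it shows that the rules need only resolve the $r$ poles of the reduced model, at the price of the BT error bound (2.1).

*Proof.* We work in a balanced realization. By telescoping, for $j\ge0$,
$$\sum_{l\ge j}X^l\hat PX^{*l}=X^j\Sigma X^{*j},\qquad\sum_{l\ge j}X^{*l}\hat QX^l=X^{*j}\Sigma X^j .$$
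The inequality $\|YZ\|_*\le\|Y\|_F\|Z\|_F$ and Cauchy–Schwarz then give
$$\sum_{l\ge j}\|\hat Q^{1/2}X^{2l}\hat P^{1/2}\|_*\le\big(\operatorname{tr}X^j\Sigma X^{*j}\big)^{1/2}\big(\operatorname{tr}X^{*j}\Sigma X^j\big)^{1/2}. \tag{3.6}$$

*(a)* We prove a statement about matrices that is inherited by principal submatrices. Let $\Sigma\succ0$ be diagonal with decreasing entries $\sigma_k$. Let $F$ be any invertible matrix with $\operatorname{Re}(F\Sigma)\succeq0$ and $\operatorname{Re}(\Sigma F)\succeq0$. Put
$$P_F=\operatorname{Re}(F\Sigma),\qquad Q_F=\operatorname{Re}(\Sigma F^{-1})=F^{-*}\operatorname{Re}(\Sigma F)F^{-1}.$$
We claim that
$$\sum_{k>r}s_k(Q_F^{1/2}P_F^{1/2})\le\sum_{k>r}\sigma_k. \tag{3.7}$$
By (3.3), this implies the first assertion of (a).

Replacing $F$ by $F+\eta I$ and letting $\eta\downarrow0$, we may assume that $\operatorname{Re}(F\Sigma)$ and $\operatorname{Re}(\Sigma F)$ are positive definite. By Lyapunov's theorem the eigenvalues of $F$ then have positive real parts. So $X=(F-I)(F+I)^{-1}$ has spectral radius below $1$, and the algebra leading to (3.4) and (3.6) applies to it. Expanding $(I-X^2)^{-1}=\sum_lX^{2l}$ and using (3.6) with $j=0$ proves (3.7) for $r=0$.

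The case $r\ge n$ is trivial, so let $0<r<n$. Let $W$ consist of the last $n-r$ columns of the identity, and put $F_2=W^*FW$ and $\Sigma_2=W^*\Sigma W$. Since $\Sigma$ is diagonal,
$$\operatorname{Re}(F_2\Sigma_2)=W^*P_FW\succ0,\qquad\operatorname{Re}(\Sigma_2F_2)=W^*\operatorname{Re}(\Sigma F)W\succ0 .$$
Thus $F_2$ is invertible, and $(F_2,\Sigma_2)$ satisfies the hypotheses of the claim. Put $V=FWF_2^{-1}$. Then $W^*V=I$ and
$$V^*Q_FV=F_2^{-*}\operatorname{Re}(\Sigma_2F_2)F_2^{-1}=\operatorname{Re}(\Sigma_2F_2^{-1}).$$

The projector $I-VW^*$ has rank $r$. Hence $Q_F^{1/2}P_F^{1/2}$ differs from $Q_F^{1/2}VW^*P_F^{1/2}$ by a matrix of rank at most $r$. By (F1) and polar decomposition,
$$\sum_{k>r}s_k(Q_F^{1/2}P_F^{1/2})\le\|Q_F^{1/2}VW^*P_F^{1/2}\|_*=\|(V^*Q_FV)^{1/2}(W^*P_FW)^{1/2}\|_* .$$
The case $r=0$, applied to $(F_2,\Sigma_2)$, bounds the last norm by $\operatorname{tr}\Sigma_2$. This proves (3.7).

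For the second assertion, note that $\tilde{\mathbb L}[G]$ factors through the state space of $G$ and so has rank at most $r$. Now apply Proposition 3.3 to $H-G$.

*(b)* Put $a=\operatorname{tr}X\Sigma X^*$, $b=\operatorname{tr}X^*\Sigma X$ and $\hat\sigma_k=s_k(\hat Q^{1/2}\hat P^{1/2})$. By (3.4), (F1) and (3.6) with $j=1$,
$$\sum_k|\tilde\sigma_k-\hat\sigma_k|\le\sqrt{ab}\le\tfrac12(a+b).$$
By (F2), $\hat\sigma_k\le\sigma_k$. Since $\|\hat P-\hat Q\|_*\le a+b$, (F4) gives
$$\sum_k\hat\sigma_k\ge\operatorname{tr}\hat Q^{1/2}\hat P^{1/2}=\tfrac12\big(\operatorname{tr}\hat P+\operatorname{tr}\hat Q-\|\hat P^{1/2}-\hat Q^{1/2}\|_F^2\big)\ge\operatorname{tr}\Sigma-a-b .$$
Therefore $\sum_k|\sigma_k-\hat\sigma_k|\le a+b$. Add the two estimates and use $a,b\le\|X\|_2^2\operatorname{tr}\Sigma$.

*(c)* First let $r=n$. By (3.5), both $\hat P$ and $\hat Q$ lie between $(1-\varepsilon^2)\Sigma$ and $\Sigma$, and $Y=\Sigma^{-1/2}X\Sigma^{1/2}$ has norm at most $\varepsilon$. By (3.4) and (F2), $(1-\varepsilon^2)t_k\le\tilde\sigma_k\le t_k$, where
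$$t_k=s_k\big(\Sigma^{1/2}(I-X^2)^{-1}\Sigma^{1/2}\big)=s_k\big(\Sigma(I-Y^2)^{-1}\big).$$
The singular values of $I-Y^2$ lie in $[1-\varepsilon^2,1+\varepsilon^2]$. So $\sigma_k/(1+\varepsilon^2)\le t_k\le\sigma_k/(1-\varepsilon^2)$, as required.

For $r<n$, apply this case to $H_r$. By Proposition 3.3 and (2.1), corresponding singular values of $\tilde{\mathbb L}[H]$ and $\tilde{\mathbb L}[H_r]$ differ by at most $2\sum_{j>r}\sigma_j$. ∎

#### 3.3.1 Examples

*One pole.* Let $H(s)=1/(s-\lambda)$ and $x=\Theta(\lambda)$. Then $\varepsilon=|x|$ and
$$\frac{\tilde\sigma_1}{\sigma_1}=\frac{1-|x|^2}{|1-x^2|}.$$
Real $x$ gives equality in the tail bound of (a). Imaginary $x$ attains the lower bound in (c), and shows that the constant $3$ in (b) cannot be lowered below $2$.

If the same rule is used for both Gramians, the ratio is $\operatorname{Re}f(\lambda)$ instead. This is unbounded in $\lambda$, and it equals $1+2\operatorname{Re}x+O(|x|^2)$ for small $x$. So both the tail bound and the quadratic error fail for general pairs of rules.

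*The Boyd/Clenshaw–Curtis rule.* For $\Theta(s)=((s+L)/(s-L))^N$ with a scalar $L>0$, the first rule is the rule [B/CC] of [1], with nodes $L\cot(j\pi/N)$. Its dual has nodes $L\cot((j-\frac12)\pi/N)$.

Let $C=B^*$, let $A$ be Hermitian with spectrum in $[-\beta,-\alpha]$, and take $L=\sqrt{\alpha\beta}$. A unitary change of basis balances this system. Part (b) therefore gives
$$\sum_k|\tilde\sigma_k-\sigma_k|\le3\varrho^{2N}\sum_k\sigma_k,\qquad\varrho=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha},$$
although the Gramian errors can be of order $\varrho^N$.

For $N=1$ and a single input, such a system has $\tilde\sigma_1=H(0)/2=\sum_k\sigma_k$. Hence (a) cannot be strengthened to $\tilde\sigma_k\le\sigma_k$.

### 3.4 Connections to earlier work

Zhang and Li [22] bound the error of approximate BT in terms of given errors in the two Gramians. Reis [18] proves convergence of ADI-based BT in infinite dimensions under a singular value gap. Those results concern the reduced model, and do not address the choice or number of quadrature nodes. The matrices $\hat P$ and $\hat Q$ are ADI approximations with shifts given by the zeros of $\Theta$. Thus (3.4) relates QuadBT to ADI-based BT, for which Zulfiqar [23] has given nonintrusive versions.

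The rules of §3.2 are classical. They are Clark measures [8], or rational Szegő rules [7], and the unitarity of $\mathcal C$ expresses the orthogonality of Clark's bases. Pairing rules whose errors have opposite signs is the idea behind anti-Gauss and anti-Szegő quadrature [11, 13].

For equispaced samples in discrete time, a factor corresponding to $(I-X^2)^{-1}$ appears in the identification method of McKelvey, Akçay and Ljung [14]. Bessonov [4] used Clark measures and discrete commutators to study truncated Hankel and Toeplitz operators. The last step in the case $r=n$ of (c) is a standard multiplicative perturbation argument [10]. We are not aware of earlier statements of the tail inequality in (a) or of the bounds in (b) and (c).

## 4. Refinements and Extensions

Throughout this section $K\subset\mathbb C_-$ is a nonempty compact set known to contain the poles. Let $\varepsilon_k$ be the supremum of $\varepsilon(\Lambda)$ over multisets of at most $k$ points of $K$. If $\varepsilon_k\le\frac12$, Theorem 3.4(c) gives
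$$|\tilde\sigma_j-\sigma_j|\le2\varepsilon_k^2\,\sigma_j\quad\text{for all }j \tag{4.1}$$
for every system of order at most $k$ with poles in $K$.

### 4.1 An explicit dual pair

Let $d(s,\lambda)=|s-\lambda|/|s+\bar\lambda|$ be the pseudohyperbolic distance on $\mathbb C_-$.

**Proposition 4.1.** *Suppose every point of $K$ is within $d$-distance $\frac13$ of one of $\mu_1,\dots,\mu_J$. Let $\Theta$ have a zero of multiplicity $q$ at each $\mu_j$, so that $N=qJ$. Then*
$$\varepsilon_k\le2J\,3^k(3/5)^q .$$

*Proof.* Let $b$ be a Blaschke product with zeros $\Lambda$, and let $\chi$ be the sum of the principal parts of $\Theta/b$ at these points. Then $h=b\chi$ is bounded on $\mathbb C_-$. It interpolates $\Theta$ on $\Lambda$, because $\Theta-h=b(\Theta/b-\chi)$.

Let $\Omega\supset K$ be a finite union of open discs with closures in $\mathbb C_-$. For $s$ on the imaginary axis we have $|h(s)|=|\chi(s)|$ and
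$$\chi(s)=\frac1{2\pi i}\int_{\partial\Omega}\frac{\Theta(w)}{b(w)}\frac{dw}{s-w}.$$
The maximum principle gives
$$\varepsilon(\Lambda)\le\max_{\partial\Omega}\Big|\frac\Theta b\Big|\cdot\frac1{2\pi}\int_{\partial\Omega}\frac{|dw|}{|\operatorname{Re}w|}. \tag{4.2}$$
This holds for every $\Theta$.

Now take $\Omega=\bigcup_j\{w:d(w,\mu_j)<\frac35\}$. On $\partial\Omega$ we have $d(w,\mu_j)\ge\frac35$ for all $j$, with equality for some $j$. Hence $|\Theta(w)|\le(3/5)^q$. The strong triangle inequality for $d$ gives
$$d(w,\lambda)\ge\frac{3/5-1/3}{1-1/5}=\frac13\qquad(\lambda\in K),$$
so $|b(w)|\ge3^{-k}$.

The $j$th disc has radius $\frac{15}8|\operatorname{Re}\mu_j|$, and its centre has real part $\frac{17}8\operatorname{Re}\mu_j$. Its full boundary circle therefore contributes $15/8$ to the last factor of (4.2). ∎

For $K=[-\beta,-\alpha]$ with $0<\alpha<\beta$, we may take
$$J=\lceil\log_4(\beta/\alpha)\rceil,\qquad\mu_j=-2^{2j-1}\alpha,\qquad\gamma=1. \tag{4.3}$$

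### 4.2 Symmetric systems

Call a system *symmetric* if it has a real realization with $E=E^T\succ0$, $A=A^T$ and $C=B^T$. Such systems arise from diffusion problems with collocated inputs and outputs. Scaling by $E^{-1/2}$ and restricting to the reachable subspace gives a minimal realization of this form with $E=I$.

For these systems we obtain a purely relative bound that does not involve the order.

**Proposition 4.2.** *Let $H$ be a symmetric system of any order, with $m$ inputs and poles in $K=[-\beta,-\alpha]$, and let $J$ be as in (4.3). Use the dual pair of a product $\Theta$ that is real on the real axis and has $\varepsilon_k\le\frac12$. Then*
$$|\tilde\sigma_j-\sigma_j|\le5kmJ\,\varepsilon_k^2\,\sigma_j\qquad(j\le k).$$
*In particular, the pair given by Proposition 4.1 and (4.3) has relative errors at most $\delta\in(0,1)$ in $\sigma_1,\dots,\sigma_k$ when*
$$N=J\,\big\lceil2.2\,k+\log(20kmJ^3/\delta)\big\rceil .$$

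*Proof.* Since $\varepsilon_k$ is nondecreasing in $k$, it suffices to treat $j=k\le n$. Take $A$ diagonal. Then $P=Q$, $\sigma_j=\lambda_j(P)$, and $X$ is real and diagonal with $\|X\|_2\le\varepsilon_k$. Formula (3.4) gives
$$\lambda_k(P-XPX)\le\tilde\sigma_k\le\frac{\sigma_k}{1-\varepsilon_k^2}. \tag{4.4}$$
The upper estimate is sufficient, so it remains to bound the left side from below.

We first recall the decay argument of [3, 16]. Let $X_0$ be the matrix $\Theta(A)$ for the product (4.3) with $q=1$. Then $\|X_0\|_2\le\frac13$, and $P-X_0PX_0$ has rank at most $mJ$ by Proposition 3.2. Weyl's inequality gives $\sigma_{j+mJ}\le\sigma_j/9$. Hence
$$\sum_{j\ge k}\sigma_j\le\tfrac98\,mJ\sigma_k. \tag{4.5}$$

Put $R=P^{1/2}$. As $A$ is diagonal, each principal submatrix of $P$ is the Gramian of the corresponding subsystem. Applying (3.5) to that subsystem gives
$$\|RXy\|_2\le\varepsilon_k\|Ry\|_2\quad\text{whenever $y$ has at most $k$ nonzero entries.} \tag{4.6}$$

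We now use the column selection theorem of [9]. It states that any real matrix $R$ has a set of at most $k-1$ columns such that the orthogonal projector $\Pi$ onto their span satisfies
$$\|R-\Pi R\|_F^2\le k\sum_{j\ge k}s_j(R)^2 .$$
Write $\Pi R=RT$, where $T$ has at most $k-1$ nonzero rows. Then (4.6) applies to every vector $Tx$ and to every column of $I-T$.

Let $x$ be a unit vector in the span of the first $k$ eigenvectors of $P$, so that $\|Rx\|_2^2\ge\sigma_k$. Using (4.6) and then (4.5),
$$\begin{aligned}\|RXx\|_2&\le\|RXTx\|_2+\|RX(I-T)\|_F\\&\le\varepsilon_k\big(\|\Pi Rx\|_2+\|R-\Pi R\|_F\big)\\&\le\varepsilon_k\Big(1+\sqrt{\tfrac98kmJ}\Big)\|Rx\|_2 .\end{aligned}$$
Thus $x^*(P-XPX)x\ge(1-5kmJ\varepsilon_k^2)\,x^*Px$ on this subspace. If the factor is nonnegative, the min-max principle and (4.4) give the lower bound. Otherwise that bound is trivial.

Finally, Proposition 4.1 gives $5kmJ\varepsilon_k^2\le20kmJ^3\,9^k(9/25)^q$. For $q=N/J$ this is at most $\delta$, since $9(9/25)^{2.2}<1$ and $9/25<e^{-1}$. It also follows that $\varepsilon_k\le\frac12$. ∎

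**Remark 4.1.** For a symmetric system and real $\Theta$, the QuadBT model is stable for every $N$ and every $r\le\operatorname{rank}\tilde{\mathbb L}$. Indeed, $F\succ0$ commutes with $A$, and $\tilde Q=F^{-1}\tilde PF^{-1}$ by (3.3). So $\tilde L=F^{-1}\tilde UO$ for some unitary $O$. With $Z=F^{-1/2}\tilde U$ we get $\tilde{\mathbb L}=O^*Z^*Z$ and $\tilde L^*A\tilde U=O^*Z^*AZ$.

Let $S_1$ and $Y_1$ hold the first $r$ singular values and right singular vectors of $\tilde{\mathbb L}$. The reduced state matrix of [1, Algorithm 2] is then $V^*AV$, where $V=ZY_1S_1^{-1/2}$ has orthonormal columns. Its eigenvalues lie in $[-\beta,-\alpha]$.

Reiter and Werner [20] obtain stability, and also a symmetric reduced model, by sampling $H'$ at all nodes. The dual pair needs only values of $H$ and the Markov parameter $CB$.

### 4.3 The sharp number of nodes

For $\lambda\in\mathbb C_-$, define the Poisson density and the mass of its envelope over $K$ by
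$$\psi_\lambda(\omega)=\frac{|\operatorname{Re}\lambda|}{\pi|i\omega-\lambda|^2},\qquad S(K)=\int_{-\infty}^\infty\max_{\lambda\in K}\psi_\lambda(\omega)\,d\omega .$$
Integrals of this kind are known in coding theory as Shtarkov integrals [21].

For $K=[-\beta,-\alpha]$, the ranges $|\omega|<\alpha$ and $|\omega|>\beta$ contribute $\frac12$ each. Between them the maximum is $1/(2\pi|\omega|)$. Hence
$$S([-\beta,-\alpha])=1+\frac1\pi\log\frac\beta\alpha .$$

**Theorem 4.3.** *Let $\mathcal A_k$ be either of the following classes:*

- *all systems of order at most $k$ with poles in $K$, complex coefficients being allowed;*
- *for $K=[-\beta,-\alpha]$ with $0<\alpha<\beta$ and fixed $m$, all symmetric systems of any order with $m$ inputs and poles in $K$.*

*For each $\nu>0$ with $\nu\ne S(K)$, there is $c>0$ such that the following holds for all large $k$.*

*(a) If $\nu>S(K)$, some dual pair with $N\le\nu k$ gives*
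$$|\tilde\sigma_j-\sigma_j|\le e^{-ck}\sigma_j\qquad\text{for all }j\le k\text{ and all systems in }\mathcal A_k .$$

*(b) If $\nu<S(K)$, then for any two rules, dual or not, with $\min(N_p,N_q)\le\nu k$, some system in $\mathcal A_k$ has an index $j\le k$ with $\sigma_j>0$ and*
$$\tilde\sigma_j/\sigma_j\notin[e^{-ck},e^{ck}] .$$

The two parts are proved in Appendices A and B.

**Remark 4.2.** Part (b) is a statement about the singular values of $\tilde{\mathbb L}$. It does not restrict other uses of the samples, such as identifying a system of known order from exact data.

## 5. Conclusion

The accuracy hypothesis in the error bound for QuadBT can be dropped for all rules with positive weights. When the second rule is dual to the first, the computed tail sums never exceed the true ones, sample errors are not amplified, and the first-order quadrature errors cancel. For the two classes in Theorem 4.3, dual pairs reach relative accuracy with an asymptotically minimal number of nodes. Whether comparable bounds hold for the $\mathcal H_\infty$ error of the reduced model is not settled here.

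## Appendix A: Proof of Theorem 4.3(a)

Identify $\mathbb C_-$ with the unit disc through $s\mapsto(s+1)/(s-1)$. Then $d(w,\lambda)$ becomes $|w-\lambda|/|1-\bar\lambda w|$. The measure $\psi_\lambda\,d\omega$ becomes $\mathcal P_\lambda(\theta)\,d\theta/2\pi$, where
$$\mathcal P_\lambda(\theta)=\frac{1-|\lambda|^2}{|e^{i\theta}-\lambda|^2}.$$
The continuous function $M=\max_{\lambda\in K}\mathcal P_\lambda$ thus has mean $S(K)$.

Choose $\eta>0$ with $S(K)+4\eta<\nu$. Poisson integrals of a continuous function converge to it uniformly. So for some $t_0<1$ and all $\theta$,
$$\frac1{2\pi}\int_0^{2\pi}\mathcal P_{t_0e^{i\varphi}}(\theta)\,(M(\varphi)+4\eta)\,d\varphi\ge M(\theta)+3\eta .$$
A sufficiently fine Riemann sum over roots of unity gives finitely many points $\mu_l$ with $|\mu_l|=t_0$, and numbers $a_l>0$, such that
$$\sum_la_l<\nu,\qquad\sum_la_l\mathcal P_{\mu_l}\ge M+2\eta. \tag{A.1}$$
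If $K$ is real, then $M$ is even and the family $(\mu_l,a_l)$ is invariant under conjugation.

The identity
$$1-d(w,\lambda)^2=\frac{(1-|w|^2)(1-|\lambda|^2)}{|1-\bar\lambda w|^2}$$
shows that $-\log d(te^{i\theta},\lambda)/(1-t)\to\mathcal P_\lambda(\theta)$ as $t\uparrow1$. The convergence is uniform in $\theta$ and for $\lambda$ in compact subsets of the disc. By (A.1) we can therefore fix $t<1$, with $K\subset\{|w|<t\}$, such that
$$\sum_la_l\log d(w,\mu_l)\le\min_{\lambda\in K}\log d(w,\lambda)-(1-t)\eta\qquad(|w|=t). \tag{A.2}$$

Let $\Theta$ have a zero of multiplicity $\lceil a_lk\rceil$ at each $\mu_l$, with $\gamma=1$ in (3.2). Its degree is at most $\nu k$ for large $k$. If $K$ is real, then $\Theta$ is real on the real axis.

Let $b$ be any Blaschke product with at most $k$ zeros, all in $K$. Since $d\le1$, inequality (A.2) gives $|\Theta/b|\le e^{-(1-t)\eta k}$ on $|w|=t$. Apply (4.2) with $\Omega$ the preimage of $\{|w|<t\}$, which is a disc independent of $k$. We obtain
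$$\varepsilon_k\le C_t\,e^{-(1-t)\eta k},$$
with $C_t$ independent of $k$. The claim follows with $c=(1-t)\eta$, from (4.1) for the first class and from Proposition 4.2 for the second. ∎

## Appendix B: Proof of Theorem 4.3(b)

The argument is a local dimension count in the manner of Landau [12].

**A determinant formula.** For a multiset $\Lambda$ of $k$ points of $\mathbb C_-$, let $\mathcal V_\Lambda$ consist of the functions $u(s)/\prod_{\lambda\in\Lambda}(s-\lambda)$, where $u$ is a polynomial of degree below $k$. Give it the norm of $L^2(d\omega/2\pi)$.

The first rule defines the Hermitian form $\sum_j\rho_j^2|v(i\zeta_j)|^2$ on $\mathcal V_\Lambda$. At an infinite node, $v(i\zeta_j)$ is read as $\lim_{s\to\infty}sv(s)$. Let $\Delta_p(\Lambda)$ be the product of the eigenvalues of this form, and define $\Delta_q(\Lambda)$ from the second rule in the same way. Both are ratios of Gram determinants, so they are continuous in $\Lambda$.

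Consider a minimal scalar system with poles $\Lambda$. The entries of $(sI-A)^{-1}B$ form a basis of $\mathcal V_\Lambda$, and so do those of $C(sI-A)^{-1}$. Therefore
$$\prod_{j=1}^k\Big(\frac{\tilde\sigma_j}{\sigma_j}\Big)^2=\frac{\det\tilde P}{\det P}\cdot\frac{\det\tilde Q}{\det Q}=\Delta_p(\Lambda)\Delta_q(\Lambda). \tag{B.1}$$
This is symmetric in the two rules, so we may assume $N_p\le\nu k$.

**An arc with too few nodes.** The function $(1+\omega^2)\psi_\lambda(\omega)$ is continuous on the compact set $K\times(\mathbb R\cup\{\infty\})$. Since $\nu<S(K)$, we can partition $\mathbb R\cup\{\infty\}$ into finitely many nondegenerate arcs $I_l$ and choose $\lambda_l\in K$ so that
$$\ell_l=\int_{I_l}\psi_{\lambda_l}\,d\omega\qquad\text{satisfy}\qquad\tau:=\frac{\nu}{\sum_l\ell_l}<1 .$$
Fix $\eta\in(0,\frac12)$ with
$$(1-\eta)(\ell_l-2\eta)>\tau\ell_l+\eta\qquad\text{for all }l. \tag{B.2}$$
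These choices depend only on $K$ and $\nu$. Some arc $I_l$ contains at most $\tau\ell_lk$ nodes of the first rule. For this arc, write $\lambda=\lambda_l$ and $\ell=\ell_l$.

Let $\Lambda$ consist of $k$ copies of $\lambda$, and put $z=(s+\bar\lambda)/(s-\lambda)$. This map carries $\psi_\lambda\,d\omega$ to normalized arc length on the unit circle, so it carries $I_l$ to an arc $I$ of normalized length $\ell$. The formula
$$v(s)=\frac{\sqrt{2|\operatorname{Re}\lambda|}}{s-\lambda}\,u(z)$$
identifies $\mathcal V_\Lambda$ isometrically with the polynomials $u$ of degree below $k$, in the $L^2$ norm of the circle.

In these coordinates the first form is $\sum_jw_j|u(z_j)|^2$, with $|z_j|=1$ and $w_j>0$. Let $W_p=\sum_jw_j$, and define $W_q$ from the second rule in the same way. On the circle $|u|^2\le k\|u\|^2$. So the eigenvalues of the two forms are at most $kW_p$ and $kW_q$, respectively. Also, by (B.1) for a single pole, the system $1/(s-\lambda)$ has
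$$\tilde\sigma_1/\sigma_1=\sqrt{W_pW_q}. \tag{B.3}$$

**Many small eigenvalues.** Put $D=\lfloor(1-\eta)k\rfloor$. Consider the $D$th roots of unity $\xi\in I$ whose normalized distance from both ends of $I$ is at least $\eta$. For each of them define
$$u_\xi(z)=\Big(\frac1D\sum_{j=0}^{D-1}(z/\xi)^j\Big)\Big(\frac{1+z/\xi}2\Big)^{k-D}.$$
This polynomial has degree $k-1$. It equals $1$ at $\xi$ and $0$ at the other $D$th roots of unity, so the $u_\xi$ are linearly independent. On the circle outside $I$ we have $|u_\xi|\le(\cos\pi\eta)^{\eta k}$.

There are at least $(\ell-2\eta)D-1$ such roots. By (B.2) this exceeds $\tau\ell k+\eta k$ for large $k$. Hence the combinations of the $u_\xi$ that vanish at all $z_j\in I$ form a space of dimension at least $\eta k$.

For $u$ in this space, the coefficient of $u_\xi$ is $u(\xi)$, which has modulus at most $\sqrt k\,\|u\|$. Thus, at every node of the first rule,
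$$|u(z_j)|\le k^{3/2}(\cos\pi\eta)^{\eta k}\|u\| .$$
By the min-max principle, at least $\eta k$ eigenvalues of the first form are at most $k^3(\cos\pi\eta)^{2\eta k}W_p$.

Define $c>0$ by $e^{-3c}=(\cos\pi\eta)^{\eta^2}$. Multiplying the eigenvalue bounds gives
$$\big(\Delta_p(\Lambda)\Delta_q(\Lambda)\big)^{1/(2k)}\le k^2e^{-3ck}\sqrt{W_pW_q}. \tag{B.4}$$

**The required system.** If $\sqrt{W_pW_q}>e^{ck}$, then $1/(s-\lambda)$ is the required system, by (B.3).

Otherwise the left side of (B.4) is strictly less than $e^{-ck}$ for large $k$. By (B.1), it is the geometric mean of the ratios $\tilde\sigma_j/\sigma_j$ for the system $(s-\lambda)^{-k}$. One of these ratios is therefore less than $e^{-ck}$. This settles the first class.

For the second class, note that $1/(s-\lambda)$ is symmetric, which covers the case $\sqrt{W_pW_q}>e^{ck}$. In the other case, continuity preserves the strict inequality when $\Lambda$ is replaced by $k$ distinct points $\lambda'_1,\dots,\lambda'_k$ of the interval $K$ close to $\lambda$. Applying (B.1) to the symmetric system $\sum_j1/(s-\lambda'_j)$ gives the conclusion. If $m>1$, append zero inputs and outputs. ∎
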